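# Universality of the Count Sketch for Constrained Least Squares with Small Leverage Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched gradient algorithms are usually analyzed with a Gaussian sketch and run with the much cheaper Count Sketch. We prove that the two sketches give asymptotically the same optimal value under any constraint, convex or not, and any penalty that is bounded below. The sketch size $m$ must be large, the feasible residuals must lie in the unit ball of a subspace of $\mathbb R^n$ and have Gaussian width $O(\sqrt m)$, and the leverage scores of that subspace must be $o(m^{-1/2}\log^{-3/2}n)$. The dimension of the subspace may be arbitrarily larger than $m$. For convex constraints under this leverage condition, the Count Sketch has the Gaussian threshold for stable recovery, and projected gradient descent converges linearly above it. The exponent $1/2$ in the leverage condition is optimal.

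## 1. Introduction

Sketching replaces a regression problem with $n$ samples by one with $m\ll n$ samples. If the solution is structured, $m$ can also be far below the number $d$ of unknowns. For a Gaussian sketch the required size is known to leading order: it is the squared Gaussian width of a tangent cone [5, 6]. A Gaussian sketch is expensive to apply, however, while the Count Sketch [4] takes one pass over the nonzero entries of the data.

Tang, Golbabaee and Davies [1] proved linear convergence of *Gradient Projection Classical Sketch* (GPCS) for Gaussian sketches. In their experiments the Count Sketch came closer to the Gaussian sketch as $n$ grew. They asked how its performance depends on the dimensions, singular values and singular vectors of the data matrix.

This paper answers that question for the optimal value of the sketched program and for the sketch size at which recovery becomes stable. A bound of roughly $1/\sqrt m$ on the leverage scores makes the two sketches agree, and no polynomially weaker bound does.

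## 2. Background

Consider the model and the sketched estimator
$$y=Ax^\star+w,\quad x^\star\in\mathcal K,\quad A\in\mathbb R^{n\times d},\qquad \hat x\in\arg\min_{x\in\mathcal K}\|SAx-Sy\|_2^2, \tag{1}$$
where $S\in\mathbb R^{m\times n}$ and $m\le n$. Guarantees for dense sketches, up to constant or logarithmic factors, appear in [2, 3].

Bourgain, Dirksen and Nelson [7] treat sparse sketches on general sets. Their sketch size loses powers of logarithms, so it does not locate the threshold. Oymak and Tropp [8] prove that the threshold is universal for matrices with independent entries and bounded moments. Their error in the threshold is small relative to the ambient dimension, and their two-sided results need convexity. Han and Shen [9] allow nonconvex sets, with independent entries and control of the individual coordinates. Neither result covers a Count-Sketched matrix, whose entries are dependent and may be mostly zero.

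Gaussian behaviour of the Count Sketch is known when $m$ and $d$ are fixed [10]. For the singular values on a whole subspace it follows from matrix universality [11]; see also [12]. Epperly and Webber [13] document the wider empirical phenomenon.

### 2.1. Main contributions

- **Universality.** Under the leverage condition, the two sketches give the same minimum, up to a small additive error, over any subset of the unit ball of $\operatorname{range}(A)$ with width $O(\sqrt m)$ (Theorem 1). The comparison is two-sided, needs no convexity, and places no restriction on $d/m$.
- **Recovery and convergence.** For convex constraints under the same condition, stability sets in at the Gaussian threshold with the exact leading constant (Corollary 1). Above it, GPCS with a conservative step size converges linearly to a neighbourhood of $x^\star$ (Theorem 2).
- **Optimality.** If leverage scores much larger than $\sqrt{\log m/m}$ are allowed, the Count Sketch can fail on a convex cone on which the Gaussian sketch is nearly an isometry (Theorem 3).

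## 3. Gradient projection with the Count Sketch

Column $i$ of the Count Sketch $S$ is $\sigma_ie_{h(i)}$. The signs $\sigma_i\in\{\pm1\}$ and buckets $h(i)\in[m]$ are uniform and independent. The Gaussian sketch $G\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries. An unmarked norm is the Euclidean or operator norm.

> **Algorithm 1** (GPCS [1, 2] with the Count Sketch)
>
> 1. Choose $x_0\in\mathcal K$ and a step size $\eta$.
> 2. Draw $S$ and form $SA$ and $Sy$.
> 3. For $k=0,1,\dots$, set $x_{k+1}=\mathcal P_{\mathcal K}\big(x_k-\eta(SA)^T(SAx_k-Sy)\big)$.

## 4. Universality and convergence analysis

**Definition 1.** Let the columns of $U$ be an orthonormal basis of $\operatorname{range}(A)$, and let $u_1^T,\dots,u_n^T$ be the rows of $U$. The largest leverage score is $\ell=\max_i\|u_i\|^2$.

**Definition 2.** The Gaussian width of a set $T$ is $\mathcal W(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g$ is standard normal.

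**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\omega\ge1$ there is $c=c(\varepsilon,\omega)>0$ with the following property. Suppose that*
$$1/c\le m\le n,\qquad \ell\le\frac{c}{\sqrt m\,\log^{3/2}n}. \tag{2}$$
*Let $T$ be a nonempty subset of the unit ball of $\operatorname{range}(A)$ with $\mathcal W(T)\le\omega\sqrt m$, and let $\varphi:T\to\mathbb R$ be bounded below. Then, with probability at least $1-\varepsilon$,*
$$\Big|\inf_{v\in T}\big(\|Sv\|+\varphi(v)\big)-\mathbb E\inf_{v\in T}\big(\|Gv\|+\varphi(v)\big)\Big|\le\varepsilon .$$

All proofs are in the appendix.

To apply the theorem to the value of (1), replace $A$ by $[A\ \,y]$ and take for $T$ the residuals $Ax-y$ of a bounded feasible set, rescaled into the unit ball.

The theorem also covers sketches with several nonzeros per column. If $S_1,\dots,S_s$ are independent Count Sketches, then $s^{-1/2}(S_1+\dots+S_s)U$ is a Count Sketch of $s$ stacked copies of $U/\sqrt s$. In (2) one then replaces $(\ell,n)$ by $(\ell/s,ns)$.

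### 4.1. Explicit results for convex constraints

**Definition 3.** Let $\mathcal K$ be closed and convex, and let $\mathcal C$ be its tangent cone at $x^\star$, with $A\mathcal C\ne\{0\}$. Put
$$\mathcal W=\mathcal W(A\mathcal C\cap\mathbb S^{n-1}),\qquad L=\|A\|^2,\qquad \mu_c=\inf_{x\in\mathcal C\cap\mathbb S^{d-1}}\|Ax\|^2,\qquad s_{\min}=\inf_{v\in A\mathcal C\cap\mathbb S^{n-1}}\|Sv\| .$$

**Corollary 1** (threshold for stability). *Assume $\mathcal W\le\omega\sqrt m$ and (2), with a sufficiently small $c(\varepsilon,\omega)$. With probability at least $1-\varepsilon$,*
$$s_{\min}\ge1-\frac{\mathcal W}{\sqrt m}-\varepsilon,\qquad\text{and}\qquad s_{\min}\le\varepsilon\ \text{ if } m\le\mathcal W^2 .$$

**Theorem 2** (convergence of GPCS). *Assume (2), with a sufficiently small $c(\varepsilon)$. Set*
$$s_-=1-\mathcal W/\sqrt m-\varepsilon,\qquad s_+=(1+\varepsilon)\big(1+\sqrt{d/m}\big),\qquad \eta=\frac1{Ls_+^2}.$$
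*Suppose that $s_->0$, that $\mu_c>0$, and that $w$ is independent of $S$. With probability at least $1-\varepsilon$, for every $x_0\in\mathcal K$ and every $k$,*
$$\|x_k-x^\star\|\le\Big(1+\frac{\mu_c}{L}\,\frac{s_-^2}{s_+^2}\Big)^{-k}\|x_0-x^\star\|+\frac{3\|w\|}{s_-\sqrt{\mu_c}} .$$

Up to the terms in $\varepsilon$, the ratio $s_-^2/s_+^2$ equals $(\sqrt m-\mathcal W)^2/(\sqrt m+\sqrt d)^2$. The same ratio governs the Gaussian bound in [1, Lemma 2].

## 5. Leverage and sketch size trade-off

Condition (2) depends on $A$ only through its range. The singular values affect $\mathcal W$, $L$ and $\mu_c$, but they do so for both sketches alike. If $\ell\le\nu d/n$, the leverage condition holds once
$$n\ge c^{-1}\,\nu\,d\,\sqrt m\,\log^{3/2}n .$$
This is consistent with the improvement in $n$ observed in [1]. The next result shows that the power of $m$ cannot be lowered.

**Theorem 3.** *For all integers $1\le s\le m$ there are a matrix $A$, a weighted $\ell_1$ ball $\mathcal K$ and a $1$-sparse $x^\star\in\mathcal K$ with the following properties. The matrix has orthonormal columns, at most $2m^5$ rows, and all leverage scores equal to $1/s$. The width satisfies $\mathcal W\le Cs\sqrt{\log 2m}$ for an absolute constant $C$. With probability $1-O(1/m)$, some $x\in\mathcal K$ has $SAx=SAx^\star$ and $\|x-x^\star\|\ge1$.*

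If $s=o(\sqrt{m/\log m})$, then $\mathcal W=o(\sqrt m)$. The restricted minimum singular value then tends to $1$ for the Gaussian sketch and equals $0$ for the Count Sketch. Thus (2) is optimal up to a factor of order $\log^2m$.

## 6. Conclusion

When the leverage scores are slightly below $m^{-1/2}$, Gaussian calculations of the sketched optimal value carry over to the Count Sketch on all normalized sets of width $O(\sqrt m)$. We have not determined the sharp logarithmic factor in (2) or a useful rate for $c(\varepsilon,\omega)$. Below the threshold, Corollary 1 gives loss of stability rather than an exact null vector. Theorem 2 does not cover the greedy step size of [1].

## 7. Appendix

The proof of Theorem 1 has three parts.

1. We replace the Euclidean norm by a weaker norm that discounts large coordinates, and show that this does not change the minimum (Lemma 1).
2. We prove universality in the weaker norm for sets of not too large cardinality (Lemma 4).
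3. We cut a general set into small pieces, each of which acts like a ball under either sketch (Section 7.4).

The separation of large and small coordinates and the soft minimum follow [8]. The interpolation in Lemma 2 is of the kind used for diluted spin glasses [18]. Leave-one-out arguments are standard in regression [19]. The third part is a version of the Dvoretzky–Milman argument.

### 7.1. Conventions and standard tools

It suffices to prove that the difference in Theorem 1 tends to zero in probability along every sequence of instances with $\omega$ fixed, $m\to\infty$ and $\kappa:=\ell\sqrt m\log^{3/2}n\to0$. "Whp" means with probability tending to one. The $o(1)$ terms are deterministic and uniform over the objects under discussion, and $C$ denotes an absolute constant.

Choose $R\to\infty$ so slowly that $R^p\kappa\to0$ and $R^p/\log m\to0$ for every fixed $p$. From here on, $a\ll b$ means that $R^pa/b\to0$ for every fixed $p$. Put
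$$\lambda=\sqrt{\ell\log n},\qquad \tau=R^2\sqrt{(\lambda^2+1/m)\log m}.$$
Since $m\tau^2\lambda^2\le R^4(\kappa^2+\kappa)$, we have
$$\sqrt m\,\tau\lambda\ll1,\qquad \tau\gg m^{-1/2},\qquad \tau\gg\lambda\ge\sqrt\ell,\qquad \lambda\ll1,\qquad m\lambda^4\ll1. \tag{3}$$

In Sections 7.1–7.4, $d$ is the rank of $A$, and $T$ is identified through $U$ with a subset of the unit ball $\mathcal B^d$. Let $\gamma_i$ be the columns of $G$, and write
$$Z=SU=\sum_i\sigma_ie_{h(i)}u_i^T,\qquad \Gamma=GU=\sum_i\gamma_iu_i^T.$$
The matrices $Z^I$ and $\Gamma^I$ are these sums restricted to $i\notin I$. For a vector $v$, the restriction $v_I$ is extended by zeros when needed. Define
$$Y=\{y\in\mathbb R^m:\|y\|\le1,\ \|y\|_\infty\le\tau\},\qquad \|z\|_\tau=\max_{y\in Y}\langle y,z\rangle\le\|z\| .$$

We use Gaussian concentration, the inequalities of Hoeffding, Bernstein and McDiarmid, and the bound $\operatorname{Var}\|Sv\|^2\le2\|v\|^4/m$. A symmetric convex body in $\mathbb R^k$ has a $\delta$-net of size at most $(3/\delta)^k$ in its own norm. We also use the following four results.

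**(F1) Majorizing measures** [14]. A finite set $T$ has partitions $\mathcal A_k$, $k\ge0$, with $|\mathcal A_k|\le2^{2^k}$, such that $\sum_k2^{k/2}\operatorname{diam}A_k(x)\le C\mathcal W(T)$ for every $x\in T$. Here $A_k(x)$ is the cell containing $x$.

**(F2) Dual Sudakov inequality** [15]. Since $\mathbb E\|Ug\|_\infty\le2\lambda$, for each $N\ge1$ the ball $\mathcal B^d$ splits into at most $e^N$ cells of diameter at most $C\lambda/\sqrt N$ in the norm $\|Ux\|_\infty$.

**(F3) Talagrand's inequality** [16]. Let $X=\max_a\sum_iX_{i,a}$, where $a$ ranges over a finite set and the families $(X_{i,a})_a$ are independent and centered. Suppose $|X_{i,a}|\le B$ and $\sum_i\mathbb EX_{i,a}^2\le V$. With probability at least $1-2e^{-t}$,
$$|X-\mathbb EX|\le C\big(\sqrt{(V+B\,\mathbb EX)t}+Bt\big).$$

**(F4) Matrix Chernoff** [17]. Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$. Then $\mathbb P(\|X\|>2\|\mathbb EX\|+Bt)\le de^{-t}$ and $\mathbb E\|X\|\le2\|\mathbb EX\|+B\log d$.

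### 7.2. Three lemmas

Define the Huber loss
$$H(z)=\max_{\|y\|_\infty\le\tau/R}\big(2\langle y,z\rangle-\|y\|^2\big)=\sum_j\rho(z_j).$$
The function $\rho(t)$ is strictly increasing in $|t|$ and equals $t^2$ for $|t|\le\tau/R$.

Let $J\subset[m]$. Let $\hat y$ be zero, or a unit vector supported outside $J$ with $\|\hat y\|_\infty\le\tau$. Then
$$\langle\hat y,z\rangle^2+H(z_J)\le(\|z\|_\tau+1/R)^2. \tag{4}$$
Indeed, the left side is the maximum of $2\langle y',z\rangle-\|y'\|^2$ over $y'=\alpha\hat y+y$, where $\alpha\in\mathbb R$, $y$ is supported on $J$ and $\|y\|_\infty\le\tau/R$. Each such vector satisfies $y'/(\|y'\|+1/R)\in Y$. Hence the maximum is at most $\|z\|_\tau^2+2\|z\|_\tau/R$.

**Lemma 1** (minimizers have no large residuals). *Fix a finite set $\mathcal X\subset\mathcal B^d$, a function $\psi$ on $\mathcal X$, a set $J\subset[m]$, and $b\in\mathbb R^J$ with $\|b\|_\infty\le\tau/(2R)$. Let $M$ be $Z$, or $\Gamma^I$ for a fixed $I$, and put $z(x)=b+(Mx)_J$.*

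*(a) Whp every minimizer of $H(z(x))+\psi(x)$ has $\|z(x)\|_\infty\le\tau/R$, and hence $H(z(x))=\|z(x)\|^2$.*

*(b) Fix radii $r(x)$. Whp, if some $x\in\mathcal X$ has $\|Mx\|_\tau\le r(x)$, then some $x\in\mathcal X$ has $\|Mx\|\le r(x)+1/R$ and $\|Mx\|_\infty\le\tau/R$.*

*Proof.* Let $\hat x$ be a minimizer. Let $x^j$ minimize the objective with its $j$th Huber term deleted, with ties broken in a fixed order. Adding the two optimality inequalities gives $\rho(z_j(\hat x))\le\rho(z_j(x^j))$, so $|z_j(\hat x)|\le|z_j(x^j)|$.

Suppose $M=Z$. By (F4), whp
$$\max_j\Big\|\sum_{h(i)=j}u_iu_i^T\Big\|\le2/m+3\lambda^2.$$
Condition on such an $h$. The point $x^j$ is independent of the signs in bucket $j$, so Hoeffding's inequality gives
$$\mathbb P\big(|(Mx^j)_j|>\tau/(2R)\big)\le2m^{-R^2/24}.$$
The same bound holds for $\Gamma^I$, whose rows are independent. A union bound over $j$ proves (a).

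For (b), keep only the points with $r(x)\ge0$. Apply (a) and (4) with $J=[m]$, $b=0$ and $\psi=-(r+1/R)^2$. ∎

Write $\partial_E^2F$ for the second derivative of $F$ in the direction $E$.

**Lemma 2** (interpolation). *Let $\zeta,\zeta_i$ be i.i.d. symmetric random vectors with finite support, and let $D$ be the convex hull of the support. Let $\gamma_i'$ be independent centered Gaussian vectors with the same covariance, and let $B_i$ be independent Bernoulli$(t)$ variables. With all sums over a fixed set of indices, put*
$$M_t=\sum_iB_i\zeta_iu_i^T+\sqrt{1-t}\sum_i\gamma_i'u_i^T.$$
*Suppose that $F$ is $C^2$ and that $F$ and its first two derivatives grow at most exponentially. Then, for $0<t<1$, we have $|\frac d{dt}\mathbb EF(M_t)|\le\frac12\mathbb E\operatorname{Osc}(M_t)$, where*
$$\operatorname{Osc}(M)=\sum_i\mathbb E_\zeta\sup_{\zeta'\in2D}\big|\partial^2_{\zeta u_i^T}F(M+\zeta'u_i^T)-\partial^2_{\zeta u_i^T}F(M)\big| .$$

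*Proof.* Put $M^{(i)}=M_t-B_i\zeta_iu_i^T$. Differentiating the Bernoulli weights and the Gaussian variance gives
$$\frac d{dt}\mathbb EF(M_t)=\sum_i\mathbb E\Big[F(M^{(i)}+\zeta u_i^T)-F(M^{(i)})-\tfrac12\partial^2_{\zeta u_i^T}F(M_t)\Big].$$
Expand the first difference by Taylor's formula. Its linear term has mean zero, and its remainder is
$$\int_0^1(1-a)\,\partial^2_{\zeta u_i^T}F\big(M_t+(a\zeta-B_i\zeta_i)u_i^T\big)\,da .$$
Since $a\zeta-B_i\zeta_i\in2D$, the claim follows. ∎

**Lemma 3** (widths for bounded multipliers). *Let $\xi_i$ be i.i.d., symmetric and finitely supported, with variance $\nu^2\le1$ and $|\xi_i|\le B$. If $B\lambda\le1$, then every finite $P\subset\mathbb R^d$ satisfies*
$$\Big|\mathbb E\max_{x\in P}\sum_i\xi_i\langle u_i,x\rangle-\nu\,\mathcal W(P)\Big|\le C(B\lambda)^{1/3}\,\mathcal W(P).$$

*Proof.* Translate so that $0\in P$. Then $\max_P\|x\|\le\sqrt{2\pi}\,\mathcal W(P)$, and $\max_P\langle g,x\rangle$ has $L^2$ norm at most $C\mathcal W(P)$.

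Let $\psi(z)=\beta^{-1}\log\sum_{x\in P}e^{\beta\langle z,x\rangle}$. This function is convex, with $\nabla\psi\in\operatorname{conv}P$. Set $\delta=(B\lambda)^{1/3}$ and $F(z)=\mathbb E\psi(z+\delta g)$. Then $0\le F-\psi\le\delta\mathcal W(P)$.

Shifting $z$ by $tu_i$ multiplies the Gaussian density by $\exp(t\langle u_i,g\rangle/\delta-t^2\|u_i\|^2/(2\delta^2))$. For $|t|\le2B$, this factor differs from $1$ by at most
$$q(g)=\exp\big(a\|Ug\|_\infty+a^2\ell/2\big)-1,\qquad a=2B/\delta .$$
Now use $\nabla^2\psi\succeq0$, the identity $\sum_iu_iu_i^T=I$, and Gaussian integration by parts:
$$\operatorname{Osc}(z)\le\mathbb E\big[q(g)\,\Delta\psi(z+\delta g)\big]=\delta^{-1}\,\mathbb E\big\langle\nabla\psi(z+\delta g),\ q(g)g-\nabla q(g)\big\rangle .$$

The variable $\|Ug\|_\infty/\lambda$ has bounded sub-Gaussian norm, and $a\lambda\le2$. Therefore $\|q\|_{L^2}\le Ca\lambda$ and $\mathbb E\|\nabla q\|\le a\sqrt\ell\,\mathbb E(1+q)\le Ca\lambda$. Since $q\ge0$ and $\langle\nabla\psi,g\rangle\le\max_P\langle g,x\rangle$, we obtain
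$$\operatorname{Osc}(z)\le CB\lambda\,\delta^{-2}\,\mathcal W(P)=C\delta\,\mathcal W(P).$$
Apply Lemma 2 and let $\beta\to\infty$. ∎

### 7.3. Universality on finite sets

**Lemma 4.** *Let $\mathcal X\subset\mathcal B^d$ be nonempty with $|\mathcal X|\le e^{R^2m}$. Let $\varphi:\mathcal X\to\mathbb R$ and $\mu=\mathbb E\min_{\mathcal X}(\|\Gamma x\|+\varphi(x))$. For both $M=Z$ and $M=\Gamma$, whp*
$$\min_{x\in\mathcal X}\big(\|Mx\|_\tau+\varphi(x)\big)=\mu+o(1).$$

*Proof.* For $\Gamma$ this follows from Gaussian concentration and Lemma 1(b). We treat $Z$. Normalize so that $\min\varphi=0$, which gives $0\le\mu\le1$.

**Step 1: classes.** Apply (F2) twice.

- With $N_1=C\lambda^2m+R$ we obtain *coarse cells* of diameter at most $m^{-1/2}$.
- With $N_2=m/R^7$ we obtain cells of diameter at most $\delta_2=C\lambda/\sqrt{N_2}$.

The common refinement divides $\mathcal X$ into at most $e^{N_1+N_2}$ *classes*. Put $\theta=R^2\delta_2$. By (3),
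$$N_1\ll1/\ell,\qquad N_1\ll m,\qquad \theta\ll m^{-1/2},\qquad m\tau\theta\ll1. \tag{5}$$

For each class $Q$, fix $x_Q\in Q$ and put
$$v=Ux_Q,\qquad I=\{i:|v_i|>\theta\},\qquad b=Sv_I.$$
The vector $b$ is independent of $Z^I$. For $x\in Q$ and $i\notin I$ we have $|\langle u_i,x\rangle|\le2\theta$. Moreover,
$$Zx=b+Z^Ix+Se,\qquad e=(Ux-v)_I,\qquad \|e\|_\infty\le\delta_2,\qquad \|e\|\le\delta_2/\theta=R^{-2}.$$

Apply Bernstein's inequality to $\langle y,Se\rangle$, with a union bound over $x\in\mathcal X$ and a $\frac12$-net of $Y$. Whp, for all $x$,
$$\|Se\|_\tau\le C(1/R+\tau\delta_2R^2m)=o(1). \tag{6}$$
Similarly, whp $\|Ge\|=o(1)$ for all $x$, and $\|Gv_I\|=\|v_I\|+o(1)$ for all classes.

For $a\ge0$, define
$$\mu_Q(a)=\mathbb E\min_{x\in Q}\big(\|ae_1+\Gamma^Ix\|+\varphi(x)\big).$$
This function is $1$-Lipschitz. There are $e^{o(m)}$ classes, so rotation invariance and Gaussian concentration, conditionally on $Gv_I$, give
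$$\mu=\min_Q\mu_Q(\|v_I\|)+o(1). \tag{7}$$

**Step 2: replacing the columns outside $I$.** Fix $Q$ and condition on $b$. Let $\mathcal Y$ be a $(1/R)$-net of $Y$ of size at most $(3R)^m$. With $\beta=R^3m$, put
$$V(M)=\min_{x\in Q}\big(\|b+Mx\|_\tau+\varphi(x)\big),\qquad \Psi(M)=-\frac1\beta\log\sum_{x\in Q}\Big(\sum_{y\in\mathcal Y}e^{\beta(\langle y,b+Mx\rangle+\varphi(x))}\Big)^{-1}.$$
Then
$$(1-1/R)V-2/R\le\Psi\le V+2/R. \tag{8}$$

Let $p_x$ and $p_{y|x}$ be the normalized weights in the outer and inner sums. Let $\mathsf E$ denote the average with weights $p_xp_{y|x}$. For a direction $\zeta u_i^T$, set $a(x,y)=\langle y,\zeta\rangle\langle u_i,x\rangle$. Direct differentiation gives
$$\partial\Psi=\mathsf Ea,\qquad \partial^2\Psi=\beta\Big(\mathsf Ea^2-2\sum_xp_x\Big(\sum_yp_{y|x}a\Big)^2+(\mathsf Ea)^2\Big).$$

Take $\alpha=m/R$ and $F=e^{\pm\alpha\Psi}$, so that $\partial^2F=F\cdot(\alpha^2(\mathsf Ea)^2\pm\alpha\,\partial^2\Psi)$. Each quadratic expression here is an average of $a(x,y)a(x',y')$ under a probability measure whose two marginals are $p_xp_{y|x}$.

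Let $\zeta$ be a Count Sketch column, so that $D$ is the unit $\ell_1$ ball. Adding $\zeta'u_i^T$ to $M$, with $\zeta'\in2D$ and $i\notin I$, changes every $\langle y,Mx\rangle$ by at most $4\tau\theta$. It therefore changes $F$ and every weight by a factor $1+O(\beta\tau\theta)$. By Cauchy–Schwarz, $\partial^2F$ changes by at most $C\alpha\beta^2\tau\theta\,F\,\mathsf Ea^2$.

For each pair $(x,y)$ we have $\sum_i\mathbb E_\zeta a(x,y)^2\le1/m$. Hence, by (5),
$$\operatorname{Osc}(M)\le C\alpha R^6m\tau\theta\,F(M)=o(\alpha)F(M).$$
Lemma 2 now gives
$$\log\mathbb Ee^{\pm\alpha\Psi(Z^I)}=\log\mathbb Ee^{\pm\alpha\Psi(\Gamma^I)}+o(\alpha)=\pm\alpha\,t_Q(b)+o(\alpha),\qquad t_Q(b):=\mathbb E_G\Psi(\Gamma^I).$$
The second equality is Gaussian concentration, because $\alpha^2/m=o(\alpha)$. There are $e^{o(\alpha)}$ classes. By Markov's inequality and a union bound, whp
$$\Psi(Z^I)=t_Q(b)+o(1)\quad\text{for every class.} \tag{9}$$

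Consider the class that attains the minimum in (7). Whp $\|b\|=\|v_I\|+o(1)$ for this class, and (8) gives $t_Q(b)\le\mu_Q(\|b\|)+2/R$. Together with (6), (8) and (9), this proves the upper bound in the lemma.

For the lower bound, it remains to show that whp $t_Q(b)\ge\mu-o(1)$ for every class.

**Step 3: the columns in $I$.** We claim that whp every class has a set $J\subset[m]$ and a vector $y^\circ$ supported outside $J$ such that
$$\begin{gathered}|J|=(1-o(1))m,\qquad \|b_J\|_\infty\le\tau/(2R),\qquad \|y^\circ\|\le1,\qquad \|y^\circ\|_\infty\le\sqrt\ell,\\ \langle y^\circ,b\rangle=\|y^\circ\|^2+o(1),\qquad \|y^\circ\|^2+\|b_J\|^2\ge\|v_I\|^2-o(1).\end{gathered} \tag{10}$$

Fix a coarse cell and a point $x^1$ in it. Put $v^1=Ux^1$ and $I_1=\{i:|v_i^1|>R/\sqrt m\}$, so that $|I_1|\le m/R^2$. Every class in this coarse cell satisfies
$$I_1\subset I,\qquad \|(v-v^1)_{I_1}\|\le1/R,\qquad |v_i|\le2R/\sqrt m\ \text{ for } i\notin I_1.$$

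*Collisions.* Call $i\in I_1$ isolated if no other index of $I_1$ shares its bucket. Define
$$y^\circ=\sum_{i\text{ isolated}}\sigma_iv_i^1e_{h(i)}.$$
Its two norm bounds in (10) are immediate.

Reveal the buckets of $I_1$ in increasing order of $|v^1_i|$. Let $X$ be the sum of $(v_i^1)^2$ over the indices that land in an occupied bucket. The non-isolated indices have total squared mass at most $2X$.

Each collision has conditional probability at most $R^{-2}$, and $(v_i^1)^2\le\ell$. Thus $\mathbb Ee^{X/\ell}\le e^{2/(R^2\ell)}$, and $X\le3/R^2$ except with probability $e^{-1/(R^2\ell)}\le e^{-2N_1}$. On this event,
$$\|y^\circ\|^2\ge\|v_{I_1}\|^2-o(1),\qquad \big|\langle y^\circ,Sv_{I_1}\rangle-\|y^\circ\|^2\big|\le1/R .$$

*The cross term.* Condition on the columns in $I_1$. Let $X'$ be the maximum of $|\langle y^\circ,Sv_{I\setminus I_1}\rangle|$ over the at most $e^{N_2}$ classes in the coarse cell. Given $h$, each of these sums is sub-Gaussian with variance proxy at most
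$$\Big\|\sum_{i\notin I_1}(y^\circ_{h(i)})^2u_iu_i^T\Big\|.$$
By (F4) and (3), this norm has mean at most $2/m+\ell^2\log n\le3/m$. Hence $\mathbb EX'\le C\sqrt{N_2/m}=o(1)$.

Apply (F3) with $B=\ell$, $V=1/m$ and $t=2N_1$. By (5), $X'=o(1)$ except with probability $2e^{-2N_1}$. This estimate and the collision estimate therefore hold whp for all $e^{N_1}$ coarse cells.

*The remaining rows.* Keep the same conditioning. On $J_0=[m]\setminus h(I_1)$ we have $b_j=(Sv_{I\setminus I_1})_j$, so
$$\mathbb Eb_j^2=\|v_{I\setminus I_1}\|^2/m,\qquad \mathbb Eb_j^4\le7R^2/m^2.$$
Put $r_0=R^2/\sqrt m$ and $J=\{j\in J_0:|b_j|\le2r_0\}$. By (3), $2r_0\le\tau/(2R)$.

Define two even continuous functions, each linear on $[r_0,2r_0]$. The function $\chi_1(t)$ equals $t^2$ on $[0,r_0]$ and $0$ beyond $2r_0$. The function $\chi_2(t)$ equals $0$ on $[0,r_0]$ and $1$ beyond $2r_0$. Then
$$\mathbb E\sum_{j\in J_0}\chi_1(b_j)\ge\|v_{I\setminus I_1}\|^2-8/R^2,\qquad \mathbb E\sum_{j\in J_0}\chi_2(b_j)\le m/R^4 .$$
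Changing column $i$ changes these sums by at most $4r_0|v_i|$ and $2|v_i|/r_0$, respectively. By McDiarmid's inequality they are within $1/R$ and $m/R$ of their means, except with probability $4e^{-m/(8R^6)}$. This permits a union bound over all classes.

The first sum is at most $\|b_J\|^2$, and the second is at least $|J_0\setminus J|$. This proves (10).

**Step 4: comparison within the Gaussian model.** Fix a class and a vector $b$ satisfying (10). From now on only $\Gamma^I$ is random. Let $t=t_Q(b)$. Since $\mu\le1$, we may assume $t\le1$.

Choose $\delta=o(1)$ with $\delta\ge1/R$ such that the errors in the second line of (10) are at most $\delta^2$. Put $\hat y=y^\circ/\|y^\circ\|$ if $\|y^\circ\|\ge\delta$, and $\hat y=0$ otherwise. Then $\|\hat y\|_\infty\le R\sqrt\ell\le\tau$. Let $\Pi$ be the orthogonal projection onto the span of $\hat y$ and $\{e_j:j\in J\}$. By (10), $\|\Pi b\|\ge\|v_I\|-o(1)$.

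Write $z(x)=b+\Gamma^Ix$. By Gaussian concentration, (8) and (4), there is $t'=t+o(1)$ such that whp some $x\in Q$ with $\varphi(x)\le t'$ satisfies
$$H(z(x)_J)+\langle\hat y,z(x)\rangle^2-(t'-\varphi(x))^2\le0 .$$
Condition on the rows of $\Gamma^I$ outside $J$, and apply Lemma 1(a) to this objective on $\{x\in Q:\varphi(x)\le t'\}$. It follows that whp
$$\min_{x\in Q}\big(\|\Pi z(x)\|+\varphi(x)\big)\le t'.$$

By removing at most one direction from the range of $\Pi$, we obtain a projection $\Pi'$ with $\|\Pi'b\|=\|v_I\|+o(1)$ and rank $(1-o(1))m$. The last display remains true with $\Pi'$ in place of $\Pi$.

The minimizer $x$ for $\Pi'$ is independent of $(\mathrm{Id}-\Pi')\Gamma^I$, so whp $\|(\mathrm{Id}-\Pi')\Gamma^Ix\|=o(1)$. Consequently, whp
$$\min_{x\in Q}\big(\|\Pi'b+\Gamma^Ix\|+\varphi(x)\big)\le t+o(1).$$
The left side concentrates around $\mu_Q(\|\Pi'b\|)$. By (7), this gives $\mu\le t+o(1)$, as required. ∎

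### 7.4. Proof for Theorem 1

The graph of $\varphi$ is separable, so finite subsets of $T$ approximate both infima. We may therefore assume that $T$ is finite and $\min\varphi=0$. Whp both sketches have norm at most $2$ at a minimizer of $\varphi$. Deleting the points with $\varphi>2$ then changes neither minimum, and by concentration it changes the Gaussian mean by $o(1)$. Thus assume $0\le\varphi\le2$, and put
$$\Phi(M)=\min_{x\in T}\big(\|Mx\|+\varphi(x)\big).$$

**Step 1: pieces.** There are on the order of $\log R$ powers $N=2^k$ in $[\sqrt R\,m,\,Rm]$. By (F1), for each $x\in T$ one of them satisfies
$$\operatorname{diam}A_k(x)\le\varepsilon_0\sqrt{m/N},\qquad \varepsilon_0=C\omega/\log R=o(1).$$
Split each such cell by (F2), rescaled to its diameter. Split it further so that $\varphi$ varies by at most $1/R$ on each part.

This covers $T$ by *pieces* $P$. At most $e^{2N}$ pieces belong to level $N$, and there are at most $e^{R^2m}$ in total. Let $\pi_P$ minimize $\varphi$ on $P$, and put $\omega_P=\mathcal W(P)/\sqrt m\le\omega$. For $x$ in a piece of level $N$,
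$$\|x-\pi_P\|\le\varepsilon_0\sqrt{m/N},\qquad \|U(x-\pi_P)\|_\infty\le C\varepsilon_0\lambda\sqrt m/N. \tag{11}$$

**Step 2: each piece acts like a ball.** Append to $S$ an independent row of random signs divided by $\sqrt m$, and append to $G$ one more Gaussian row. This extends $M\in\{Z,\Gamma\}$ to a matrix $\tilde M$ with $m+1$ rows. Let
$$\tilde Y=\{(y,y_0)\in\mathbb R^{m+1}:\|(y,y_0)\|\le1,\ \|y\|_\infty\le\tau\},\qquad p_P(\tilde y)=\max_{x\in P}\langle\tilde y,\tilde M(x-\pi_P)\rangle .$$
We claim that, for some $\varepsilon_1=o(1)$, whp
$$\big|p_P(\tilde y)-\omega_P\|\tilde y\|\big|\le\varepsilon_1\quad\text{for all pieces $P$ and all }\tilde y\in\tilde Y. \tag{12}$$

Fix $P$ and $\tilde y$, and first take $M=Z$. Then
$$p_P(\tilde y)=m^{-1/2}\max_{x\in P}\sum_i\xi_i\langle u_i,x-\pi_P\rangle,$$
where the $\xi_i$ are i.i.d. and symmetric, have variance $\|\tilde y\|^2$, and are bounded by $2\sqrt m\,\tau$. Lemma 3 and (3) give $\mathbb Ep_P(\tilde y)=\omega_P\|\tilde y\|+o(1)$.

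Apply (F3) with $t=4N$. By (11), $Vt\le4\varepsilon_0^2$ and $Bt\le C\varepsilon_0\sqrt m\,\tau\lambda$. The deviation from the mean is therefore $o(1)$, except with probability $2e^{-4N}$. For $M=\Gamma$ the mean is exactly $\omega_P\|\tilde y\|$, and Gaussian concentration gives the same deviation bound.

A $(1/R)$-net of $\tilde Y$ has at most $(3R)^{m+1}\le e^N$ points. A union bound over levels, pieces and net points proves (12) on the net. The function $p_P$ is sublinear, so $\sup_{\tilde Y}p_P\le(\omega+o(1))/(1-1/R)$. Passing from the net to $\tilde Y$ thus costs $O(\omega/R)$, and (12) follows.

The event (12) has two consequences. The first is the triangle inequality
$$\|M\pi_P\|_\tau\le\|Mx\|+\omega_P+\varepsilon_1\quad\text{for all }x\in P. \tag{13}$$
The second is a converse: if $\|M\pi_P\|_\infty\le\tau/R$, then
$$\|Mx\|_\tau\le(\|M\pi_P\|-\omega_P)_++o(1)\quad\text{for some }x\in P. \tag{14}$$

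If $\omega_P\le1/R$, then $x=\pi_P$ satisfies (14). Otherwise put
$$y=-\frac{M\pi_P}{\max(\|M\pi_P\|,\omega_P)},$$
and extend $y$ to a unit vector $\tilde y\in\tilde Y$. Let $x$ attain $p_P(\tilde y)$, and put $r=\tilde M(x-\pi_P)$. By (12), $\langle\tilde y,r\rangle\ge\omega_P-\varepsilon_1$.

For $y'\in Y\times\{0\}$ and $0<a\le1$, the vector $\tilde y+ay'$ lies in $2\tilde Y$. So (12) also gives
$$\langle\tilde y+ay',r\rangle\le\omega_P\big(1+a\langle\tilde y,y'\rangle+a^2/2\big)+2\varepsilon_1 .$$
Subtracting yields $\langle y',r-\omega_P\tilde y\rangle\le\omega a/2+3\varepsilon_1/a$. With $a=\sqrt{\varepsilon_1}$, this says that $\|M(x-\pi_P)-\omega_Py\|_\tau=o(1)$. Since $\|M\pi_P+\omega_Py\|=(\|M\pi_P\|-\omega_P)_+$, we obtain (14).

**Step 3: transfer.** Let $(M,M')$ be either $(Z,\Gamma)$ or $(\Gamma,Z)$. Let $t$ be deterministic, with $\mathbb P(\Phi(M)\le t)$ bounded away from zero. We show that whp $\Phi(M')\le t+o(1)$.

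Consider the pieces with $\varphi(\pi_P)\le t$, and put $r_P=t-\varphi(\pi_P)+\omega_P$. By (13), with probability bounded away from zero,
$$\min_P\big(\|M\pi_P\|_\tau-r_P\big)\le\varepsilon_1 .$$
Apply Lemma 4 to the centers $\pi_P$, keeping the largest radius if a center is repeated. This minimum and the corresponding minimum for $M'$ concentrate around the same number. Hence whp some piece has $\|M'\pi_P\|_\tau\le r_P+o(1)$.

By Lemma 1(b), whp some piece has $\|M'\pi_P\|\le r_P+o(1)$ and $\|M'\pi_P\|_\infty\le\tau/R$. By (14), this piece contains a point $x$ with $\|M'x\|_\tau+\varphi(x)\le t+o(1)$. A second application of Lemma 1(b), now on $T$, gives $\Phi(M')\le t+o(1)$ whp.

Finally, $\Phi(\Gamma)=\mathbb E\Phi(\Gamma)+o(1)$ whp. Fix $\varepsilon>0$. The transfer from $\Gamma$ to $Z$, with $t=\mathbb E\Phi(\Gamma)+\varepsilon/2$, proves the upper bound in the theorem. Suppose that $\mathbb P(\Phi(Z)\le\mathbb E\Phi(\Gamma)-\varepsilon)$ stayed bounded away from zero along a subsequence. Then the transfer from $Z$ to $\Gamma$ would contradict the concentration of $\Phi(\Gamma)$. This proves the lower bound. ∎

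### 7.5. Proofs for the explicit bounds

*Proof of Corollary 1.* Apply Theorem 1 with accuracy $\varepsilon/2$ to $T=A\mathcal C\cap\mathbb S^{n-1}$ and $\varphi=0$. Gordon's inequality [5] gives $\mathbb E\inf_T\|Gv\|\ge(\sqrt{m-1}-\mathcal W)/\sqrt m$, which proves the first claim.

For the second, let $\delta$ be the statistical dimension of the closure of $A\mathcal C$. By [6, Proposition 10.2], $\delta\ge\mathcal W^2\ge m$. By [6, Theorem 7.1], a Gaussian matrix with at most $\delta-a$ rows annihilates a unit vector of this cone, except with probability $4\exp(-a^2/(8(\delta+a)))$.

Apply this to the first $\lfloor(1-\varepsilon^2/16)m\rfloor$ rows of $G$, with $a=\varepsilon^2\delta/16$. The remaining rows are independent of the annihilated vector, so its image has expected norm at most $\varepsilon/4+o(1)$. On the exceptional event, use any fixed vector of $T$. Thus $\mathbb E\inf_T\|Gv\|\le\varepsilon/4+o(1)$, which proves the second claim. ∎

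*Proof of Theorem 2.* We first bound $\|SU\|$ using the following result of [11]. Let $X$ be a sum of independent centered self-adjoint $D\times D$ matrices of norm at most $B$. Put $\sigma^2=\|\mathbb EX^2\|$ and $\sigma_*^2=\sup_{\|u\|=\|v\|=1}\mathbb E|\langle u,Xv\rangle|^2$. Except with probability $De^{-t}$, the spectrum of $X$ is within Hausdorff distance
$$C\big(\sigma_*t^{1/2}+B^{1/3}\sigma^{2/3}t^{2/3}+Bt\big)$$
of the spectrum of the centered Gaussian matrix with the same covariance.

For the self-adjoint dilation of $SU$ we have $D=m+\operatorname{rank}A$, $\sigma^2\ge\max(1,D/(2m))$, $\sigma_*\le C/\sqrt m$ and $B\le m^{-1/4}$. Hence $\sigma_*/\sigma\le CD^{-1/2}$ and $B/\sigma\le CD^{-1/4}$. With $t=2\log D$ the distance is $o(\sigma)$. Also $\sigma\le1+\sqrt{d/m}$, and whp $\|GU\|\le1+\sqrt{d/m}+o(1)$. Therefore whp $\|SU\|\le s_+$.

Combine this with Corollary 1 and Chebyshev's inequality. For small $c$, with probability at least $1-\varepsilon$, the matrix $M=SA$ satisfies
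$$\eta M^TM\preceq I,\qquad \|Mz\|^2\ge\mu\|z\|^2\ \text{ for }z\in\mathcal C,\qquad \nu:=\|Sw\|\le\tfrac32\|w\|,$$
where $\mu=\mu_cs_-^2$.

Let $z=x_k-x^\star$ and $z'=x_{k+1}-x^\star$, both of which lie in $\mathcal C$. The projection inequality gives
$$\|z'\|^2\le\langle z',(I-\eta M^TM)z\rangle+\eta\langle Mz',Sw\rangle .$$
The matrix $I-\eta M^TM$ is positive semidefinite, so the first inner product is at most the average of its quadratic forms at $z$ and $z'$. Thus
$$\|z'\|^2+\eta\big(\|Mz'\|^2-2\nu\|Mz'\|\big)\le(1-\eta\mu)\|z\|^2 .$$
If $\sqrt\mu\,\|z'\|\ge\nu$, we may replace $\|Mz'\|$ by $\sqrt\mu\,\|z'\|$. Solving the resulting quadratic inequality gives
$$\|z'\|\le\frac{\|z\|+2\eta\sqrt\mu\,\nu}{1+\eta\mu}.$$
Otherwise $\|z'\|<\nu/\sqrt\mu$. In both cases,
$$\big(\|z'\|-2\nu/\sqrt\mu\big)_+\le(1+\eta\mu)^{-1}\big(\|z\|-2\nu/\sqrt\mu\big)_+ .$$
Iterating proves the theorem. ∎

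### 7.6. Proof for Theorem 3

We cancel one sketched column using the columns that share its buckets. This idea is related to the tree vectors of [20].

Let $d=m^4+1$ and $A=I_d\otimes\mathbf 1_s/\sqrt s$. Take
$$\mathcal K=\Big\{x:4s|x_1|+\sum_{k\ge2}|x_k|\le4s\Big\},\qquad x^\star=-e_1 .$$
The matrix $A$ has the stated properties. The tangent cone is $\{z:\sum_{k\ge2}|z_k|\le4sz_1\}$, so $\mathcal W\le1+4s\sqrt{2\log2d}$.

The columns $a_k$ of $SA$ are independent, and they satisfy
$$\mathbb Ea_ka_k^T=I/m,\qquad \|a_k\|_1\le\sqrt s,\qquad \mathbb E\|a_k\|^4\le3.$$
The matrix $\Sigma=m^{-3}\sum_{k\ge2}a_ka_k^T$ therefore has $\mathbb E\|\Sigma-I\|_F^2\le3/m^2$.

By the inequalities of Markov and Chebyshev, two events hold with probability $1-O(1/m)$. First, $\|\Sigma-I\|\le1/(4\sqrt m)$. Second, every bucket receives at most $2sm^3$ of the rows that belong to the columns $k\ge2$.

On these events, $q=\Sigma^{-1}a_1$ satisfies
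$$\|q\|_1\le\|a_1\|_1+\sqrt m\,\|q-a_1\|\le2\sqrt s,$$
and every row of $[a_2\ \cdots\ a_d]$ has $\ell_1$ norm at most $2\sqrt s\,m^3$.

Define $x_1=0$ and $x_k=-m^{-3}\langle a_k,q\rangle$ for $k\ge2$. Then $\sum_k|x_k|\le4s$, so $x\in\mathcal K$. Moreover $\|x-x^\star\|\ge1$ and
$$SAx=-\Sigma q=-a_1=SAx^\star. \qquad∎$$
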